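\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ddt}{\frac{d}{dt}}

\title{A Short Stability Analysis of Modular Geometric Control\\ for Revolute Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hejrati, Barjini, Alcan and Mattila control a serial revolute manipulator by feeding back a logarithmic pose error for every link. This paper gives a short proof of their exponential stability theorem under the hypotheses that their argument uses: a bounded desired velocity, a velocity gain that dominates the gyroscopic term, and required twists that are consistent with the joints. The estimate holds as long as the logarithms are defined, and an explicit initial condition keeps them defined. The position error of a link is bounded by the rotation errors of the preceding links, so the pose analysis reduces to one scalar inequality. The same argument yields their ultimate bound for the adaptive controller while the inertia estimates stay in a compact set. For bounded desired acceleration, a large velocity gain ensures this semi-globally. The consistency hypothesis is restrictive, and a one-joint example shows that it cannot simply be deleted. Without it, we prove local versions of both results for bounded desired acceleration and a sufficiently large scalar velocity gain.
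\end{abstract}

\section{INTRODUCTION}

Many model-based controllers for robotic manipulators work in two stages. A kinematic law prescribes a velocity that would remove the configuration error, and a dynamic law drives the true velocity toward it. In joint coordinates this is the design of Slotine and Li~\cite{slotine}. Its analysis has the same two stages: the kinetic energy of the velocity mismatch decays, and the configuration error is the output of a stable filter driven by that mismatch. Exponential stability for controllers of this type is classical~\cite{sadegh}.

Geometric control places the kinematic law on a Lie group. Logarithmic feedback on $SO(3)$ and $SE(3)$ was studied by Bullo and Murray~\cite{bullo}. For a scalar gain the feedback commutes with the error, which gives exact exponential decay in the first-order problem~\cite{prabhu}. Matrix gains and quadratic functions of the logarithm are considered in~\cite{teng}.

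Modular control organizes the dynamic law link by link. In virtual decomposition control~\cite{zhu}, each body and each joint has its own dissipation inequality, containing virtual power flows that cancel in the sum. Humaloja et al.~\cite{humaloja} obtain semi-global exponential convergence in this way, first assuming a velocity bound and then verifying it. Power cancellation also underlies a recent design for flexible links~\cite{yaqubi}.

Hejrati, Barjini, Alcan and Mattila~\cite{source} combine the two approaches. Their main result is exponential stability of the nominal closed loop \cite[Theorem~2]{source}. They also obtain ultimate boundedness \cite[Theorem~3 and its proof]{source} under the adaptation law of Lee, Kwon and Park~\cite{lee} with a leakage term~\cite{ioannou}. The nominal proof uses virtual stability of every module, the gradient of an energy on $SE(3)$, coupled inequalities for auxiliary matrices, and an a posteriori velocity bound. The adaptive proof adds a comparison with geodesic distances between positive definite matrices. We know of no other proof of these results.

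The present paper removes these steps by using the geometry of the chain. The origin of link $i$ depends only on the orientations of links $1,\dots,i-1$. It therefore suffices to control the rotation angles, which satisfy a triangular system of scalar inequalities. The contributions are the following.
\begin{itemize}
\item The exponential stability theorem is proved from this observation and the Slotine--Li energy computation (Theorem~\ref{thm:main}). The hypotheses are those used in~\cite{source}: bounded desired velocity, kinematic consistency of the required twists, and a lower bound on the velocity gain, which we weaken. The pose gains are arbitrary positive definite matrices.
\item The adaptive bound is proved with a scalar inequality in place of the geodesic comparison (Theorem~\ref{thm:ad}). As in~\cite{source}, it also requires the estimates to stay in a compact set. For bounded desired acceleration, we show that a large velocity gain guarantees this semi-globally.
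\item The controller does not enforce kinematic consistency, and we show that the theorem is false if this hypothesis is deleted. Local versions of both results are proved without it, for bounded desired acceleration and a sufficiently large scalar velocity gain (Theorem~\ref{thm:free}).
\end{itemize}

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:nom} proves the main theorem. Section~\ref{sec:ad} treats adaptation, Section~\ref{sec:res} examines the consistency hypothesis, and Section~\ref{sec:con} concludes.

\section{Mathematical Preliminaries}\label{sec:pre}

\subsection{Notation and Geometric Preliminaries}

Twists are vectors in $\mathbb R^6$ with the angular part first. A hat on a vector denotes the corresponding Lie algebra matrix, and $\ad_vw=[v,w]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. When the link index is omitted, vectors are stacked and matrices are placed block-diagonally.

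A pose $(Q,d)\in SE(3)$ with rotation angle $\alpha<\pi$ has logarithm $(\phi,u)$, where
\[
Q=\exp\hat\phi,\qquad |\phi|=\alpha,\qquad d=\Big(\int_0^1\exp(a\hat\phi)\,da\Big)u .
\]
The skew matrix $\hat\phi$ has eigenvalues $0,\pm\mathrm i\alpha$, so the integral has singular values $1$ and $2\sin(\alpha/2)/\alpha\ge2/\pi$. Thus
\begin{equation}\label{eq:log}
\|Q-I\|=2\sin(\alpha/2)\le\alpha,\qquad |u|\le\tfrac\pi2|d| .
\end{equation}
Suppose that $\dot Q=Q\hat w$, and differentiate $1+2\cos\alpha=\tr Q$. The skew part of $Q$ is $\alpha^{-1}\sin\alpha\,\hat\phi$, and $\tr(\hat\phi\hat w)=-2\phi^\top w$. This gives the well-known identity (see~\cite{bullo})
\begin{equation}\label{eq:angle}
\frac12\ddt\alpha^2=\phi^\top w ,
\end{equation}
both sides of which vanish when $\alpha=0$.

\subsection{Manipulator Kinematics}

Consider a chain of $n$ links on a fixed base, with poses
\[
T_i=(R_i,p_i)=T_{i-1}\,T_{i-1,i}(0)\exp(\hat\xi_i\theta_i),\qquad T_0=I .
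\]
As in~\cite{source}, the joint variables are angles $\theta_i\in\mathbb S^1$, and $\xi_i^\top\xi_i=1$. The angular part of a revolute screw already has unit length, so the linear part of $\xi_i$ is zero. Hence
\begin{equation}\label{eq:chain}
p_{i+1}=p_i+R_il_i
\end{equation}
with constant vectors $l_i$. With $X_i=\Ad_{T_i^{-1}T_{i-1}}$, the body twists satisfy
\begin{equation}\label{eq:V}
V_i=X_iV_{i-1}+\xi_i\dot\theta_i,\qquad V_0=0 .
\end{equation}
Equivalently $V=J(\theta)\dot\theta$, where the $(i,j)$ block of $J$ is $X_i\cdots X_{j+1}\xi_j$ for $j\le i$ and zero otherwise. In particular, $J$ is injective.

Throughout, the desired motion $\theta^d$ is $C^2$ with bounded velocity. Its poses and twists are $T_i^d$ and $V_i^d$. The pose errors are
\[
e_i=(T_i^d)^{-1}T_i,\qquad \eta_i=(\phi_i,u_i)=(\log e_i)^\vee,\qquad \alpha_i=|\phi_i| .
\]

\subsection{Manipulator Dynamics}

Let $M_i\succ0$ be the spatial inertias and $I_{mi}>0$ the joint inertias. The model of~\cite{source} is
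\begin{equation}\label{eq:F}
F_i=M_i\dot V_i-\ad_{V_i}^\top M_iV_i+X_{i+1}^\top F_{i+1},\qquad
\tau_i=I_{mi}\ddot\theta_i+\xi_i^\top F_i ,
\end{equation}
with $F_{n+1}=0$. The wrench recursion is the transpose of~\eqref{eq:V}. Unrolling it gives the usual closed form~\cite{park}
\begin{equation}\label{eq:tau}
\tau=I_m\ddot\theta+J^\top\big(M\dot V-\ad_V^\top MV\big).
\end{equation}

\section{Modular Geometric Control}\label{sec:nom}

The controller of \cite[(28)--(35)]{source} has positive definite gains $\Gamma_i$, $K_v$ and $K_a=\diag(k_{ai})$. It forms the required velocities
\begin{equation}\label{eq:Vr}
V_i^r=\Ad_{e_i^{-1}}V_i^d-\Gamma_i\eta_i,\qquad
\dot\theta_i^r=\xi_i^\top(V_i^r-X_iV_{i-1}^r),\qquad V_0^r=0,
\end{equation}
and the mismatches $s=V^r-V$ and $z=\dot\theta^r-\dot\theta$. With $F^r_{n+1}=0$, it applies
\begin{equation}\label{eq:Fr}
\begin{aligned}
F_i^r&=M_i\dot V_i^r-\ad_{V_i}^\top M_iV_i^r+K_vs_i+X_{i+1}^\top F_{i+1}^r,\\
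\tau_i&=I_{mi}\ddot\theta_i^r+k_{ai}z_i+\xi_i^\top F_i^r .
\end{aligned}
\end{equation}
Differentiating $e_i$ gives $\dot e_i=e_i(V_i-\Ad_{e_i^{-1}}V_i^d)^\wedge$, that is,
\begin{equation}\label{eq:kin}
\dot e_i=-e_i(\Gamma_i\eta_i+s_i)^\wedge .
\end{equation}
Unrolling~\eqref{eq:Fr} and subtracting~\eqref{eq:tau} gives
\begin{equation}\label{eq:dyn}
I_m\dot z+K_az+J^\top\big(M\dot s-\ad_V^\top Ms+K_vs\big)=0 .
\end{equation}
The coefficient of $-\ddot\theta$ in~\eqref{eq:dyn} is $H=I_m+J^\top MJ\succ0$. The closed loop is therefore well posed on the domain where all $\alpha_i<\pi$. We denote by $[0,t_*)$ the maximal interval of a solution in this domain. The tracking error is $x=(z,s,\eta)$, as in~\cite{source}.

Choose constants $C_i$ with $\|\ad_v^\top M_i\|\le C_i|v|$ for all $v$. The two hypotheses below are required along the solution under consideration.

\begin{assumption}[Kinematic consistency]\label{as:con}
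For every $i$, $V_i^r=X_iV_{i-1}^r+\xi_i\dot\theta_i^r$.
\end{assumption}

\begin{assumption}[Velocity gain]\label{as:gain}
For a constant $\kappa>0$ and every $i$,
\[
\lambda_{\min}(K_v)\ge\kappa+C_i\min\{|V_i|,|V_i^r|\}.
\]
\end{assumption}

Assumption~\ref{as:con} is equation~(35) of~\cite{source}, where it is used to cancel the power flows. Assumption~\ref{as:gain} is weaker than the gain condition there. That condition asks $K_v$ to dominate the bound \cite[(42)]{source}, and so implies $\lambda_{\min}(K_v)>C_i\sup_t|V_i|$.\footnote{In the margin $\mu_i$ of~\cite{source}, the term containing the velocity bound is printed with a plus sign. The estimate (42), from which it comes, requires a minus sign.}

Choose $g>0$ with $v^\top\Gamma_iv\ge g|v|^2$ for all $i$ and $v$. Let $\beta$ be the largest norm of the upper right $3\times3$ blocks of the $\Gamma_i$. Put
\[
\ell=\tfrac\pi2\max_i|l_i|,\qquad \rho=1+2\beta\ell/g,\qquad \bar\rho=\rho^{n-1}.
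\]
We measure the pose and velocity errors by
\[
N=\max_i\rho^{\,n-i}\alpha_i,\qquad W=\tfrac12s^\top Ms+\tfrac12z^\top I_mz .
\]
Weighted maxima are standard Lyapunov functions for monotone systems; see, for example,~\cite{coogan}.

\begin{lem}\label{lem:pose}
Along every solution, $|u_i|\le\ell\sum_{j<i}\alpha_j$, and for almost every $t$
\begin{equation}\label{eq:N}
\ddt N^2\le-gN^2+2\bar\rho N|s| .
\end{equation}
\end{lem}

\begin{proof}
By~\eqref{eq:chain}, $p_i-p_i^d=\sum_{j<i}(R_j-R_j^d)l_j$, so the first claim follows from~\eqref{eq:log}. Applying~\eqref{eq:angle} to the angular part of~\eqref{eq:kin} now gives
\[
\frac12\ddt\alpha_i^2\le\alpha_i\Big(-g\alpha_i+\beta\ell\sum_{j<i}\alpha_j+|s|\Big).
\]
If $i$ attains the maximum in $N$, then $\alpha_j\le\rho^{\,j-i}\alpha_i$, and
\[
\beta\ell\sum_{j<i}\alpha_j\le\frac g2(\rho-1)\sum_{j<i}\rho^{\,j-i}\alpha_i\le\frac g2\,\alpha_i .
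\]
Thus the derivative of $\rho^{2(n-i)}\alpha_i^2$ is at most the right side of~\eqref{eq:N}. A maximum of finitely many $C^1$ functions is locally Lipschitz, and its derivative, where it exists, is that of any maximizing term.
\end{proof}

\begin{thm}\label{thm:main}
Fix $c>\bar\rho^2/(g\kappa)$ and let $E=N^2+cW$. There are constants $\nu,B>0$ such that every solution satisfying Assumptions~\ref{as:con} and~\ref{as:gain} obeys
\[
E(t)\le e^{-\nu t}E(0),\qquad |x(t)|\le Be^{-\nu t/2}|x(0)|,\qquad 0\le t<t_* .
\]
If $E(0)<\pi^2$, then the logarithms never become singular and $t_*=\infty$.
\end{thm}

\begin{proof}
Assumption~\ref{as:con} says that $V^r=J\dot\theta^r$, so $s=Jz$. Since $[s_i,s_i]=0$, we have $\ad_{V_i}s_i=\ad_{V_i^r}s_i$. The term $s_i^\top\ad_{V_i}^\top M_is_i$ is therefore at most $C_i\min\{|V_i|,|V_i^r|\}|s_i|^2$. Multiplying~\eqref{eq:dyn} by $z^\top$ and using Assumption~\ref{as:gain}, we obtain
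\begin{equation}\label{eq:W}
\dot W=-z^\top K_az-s^\top K_vs+s^\top\ad_V^\top Ms\le-z^\top K_az-\kappa|s|^2 .
\end{equation}
Together with~\eqref{eq:N}, this gives almost everywhere
\begin{equation}\label{eq:E}
\dot E\le-gN^2+2\bar\rho N|s|-c\kappa|s|^2-c\,z^\top K_az\le-\nu E
\end{equation}
for some $\nu>0$, because $gc\kappa>\bar\rho^2$ makes the quadratic form in $(N,|s|,z)$ negative definite. By the first claim of Lemma~\ref{lem:pose}, $E$ lies between two positive multiples of $|x|^2$. Both estimates follow. If $E(0)<\pi^2$, then $\alpha_i\le\sqrt{E(0)}<\pi$ and $\dot\theta=\dot\theta^r-z$ is bounded, so $t_*=\infty$.
\end{proof}

\begin{rmk}\label{rmk:semi}
By~\eqref{eq:Vr} and Lemma~\ref{lem:pose}, $|V_i^r|$ is bounded on the whole domain in terms of the link geometry, $\Gamma_i$ and $\sup|\dot\theta^d|$. For large $K_v$, Assumption~\ref{as:gain} therefore holds at every state, with $\kappa=\lambda_{\min}(K_v)-\mathrm{const}$. No bound on the actual velocity has to be verified afterwards. As $\kappa$ grows, $c$ may be taken arbitrarily small, and $\{E<\pi^2\}$ then contains any given compact subset of $\{N<\pi\}$. For block-diagonal $\Gamma_i$, such as the gains simulated in~\cite{source}, we have $\rho=1$, and $\{N<\pi\}$ is the entire domain of the controller.
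\end{rmk}

\begin{rmk}
The proof in \cite[(41)]{source} takes the derivative of $\frac12\eta_i^\top K_z\eta_i$, with $K_z\succ0$, to be $\eta_i^\top K_zv$, where $\hat v=e_i^{-1}\dot e_i$. On $SE(3)$ this holds only to leading order. Indeed, $\dot\eta_i=(I+\frac12\ad_{\eta_i}+O(|\eta_i|^2))v$, so an exact identity would make every $\ad_v$ skew for the inner product $K_z$. For a pure translation $v\neq0$, however, $\ad_v$ is nonzero and nilpotent. Identity~\eqref{eq:angle} is exact, so our proof does not meet this difficulty.
\end{rmk}

\section{Adaptive Modular Geometric Control}\label{sec:ad}

Let $\mathscr P(4)$ be the set of symmetric positive definite $4\times4$ matrices. The inertia of link $i$ is $M_i=\mathcal M(L_i)$, where $L_i\in\mathscr P(4)$ is its pseudo-inertia and $\mathcal M$ is the linear map
\[
\mathcal M\begin{bmatrix}\Sigma&h\\h^\top&m\end{bmatrix}
=\begin{bmatrix}\tr(\Sigma)I_3-\Sigma&\hat h\\-\hat h&mI_3\end{bmatrix}.
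\]
The adaptive controller replaces $M_i$ in~\eqref{eq:Fr} by $\mathcal M(\hat L_i)$, where $\hat L_i$ is an estimate. Following~\cite{lee}, define a linear map $Y_i$ and a symmetric matrix $S_i$ by
\[
Y_i(Z)=\mathcal M(Z)\dot V_i^r-\ad_{V_i}^\top\mathcal M(Z)V_i^r,\qquad
\tr(S_iZ)=s_i^\top Y_i(Z)
\]
for all symmetric $Z$. The update law of~\cite{source}, with $\gamma,\sigma>0$, is
\begin{equation}\label{eq:law}
\dot{\hat L}_i=\gamma^{-1}\hat L_iS_i\hat L_i-\sigma(\hat L_i-L_i^0),\qquad \hat L_i(0)=L_i^0\in\mathscr P(4).
\end{equation}
Put $\tilde L_i=\hat L_i-L_i$. Equation~\eqref{eq:kin} and Lemma~\ref{lem:pose} are unchanged. The left side of~\eqref{eq:dyn} gains the term $J^\top Y$, where $Y$ stacks the vectors $Y_i(\tilde L_i)$.

As in~\cite{lee,source}, the estimation error is measured by
\[
D_i=\tr(\hat L_i^{-1}L_i)-\log\det(\hat L_i^{-1}L_i)-4=\sum_{j=1}^4(\lambda_j-1-\log\lambda_j),
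\]
where $\lambda_j$ are the eigenvalues of $\hat L_i^{-1}L_i$. Write $\langle Z,Z'\rangle_L=\tr(L^{-1}ZL^{-1}Z')$, with norm $\|\cdot\|_L$. For $b>1$, put
\[
\mathcal K_i=\{Z:\ b^{-1}L_i\preceq Z\preceq bL_i\},\qquad
\varepsilon_i=\tfrac12\gamma\sigma b^2\|L_i-L_i^0\|_{L_i}^2,\qquad \varepsilon=\sum_i\varepsilon_i .
\]
Every compact subset of $\mathscr P(4)$ lies in $\mathcal K_i$ for some $b$. On $\mathcal K_i$ we have $\lambda_j\in[1/b,b]$, so $D_i$ is comparable to $\sum_j(\lambda_j-1)^2=\|\tilde L_i\|_{\hat L_i}^2$.

\begin{lem}\label{lem:D}
If $\hat L_i\in\mathcal K_i$, then $\gamma\dot D_i\le s_i^\top Y_i(\tilde L_i)-\dfrac{\gamma\sigma}{2b}D_i+\varepsilon_i$.
\end{lem}

\begin{proof}
Drop the index. Differentiation gives $\dot D=\langle\dot{\hat L},\tilde L\rangle_{\hat L}$. Since $\hat L-L^0=\tilde L+(L-L^0)$, the law~\eqref{eq:law} yields
\[
\gamma\dot D-\tr(S\tilde L)=-\gamma\sigma\langle\tilde L+(L-L^0),\tilde L\rangle_{\hat L}
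\le-\tfrac12\gamma\sigma\|\tilde L\|_{\hat L}^2+\tfrac12\gamma\sigma\|L-L^0\|_{\hat L}^2 .
\]
On $\mathcal K$ we have $\|\cdot\|_{\hat L}\le b\|\cdot\|_L$. Finally, $-\log\lambda\le1/\lambda-1$ gives
$D\le\sum_j(\lambda_j-1)^2/\lambda_j\le b\|\tilde L\|_{\hat L}^2$.
\end{proof}

\begin{thm}\label{thm:ad}
Consider solutions of the adaptive closed loop that satisfy Assumption~\ref{as:con}.
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{as:gain} holds and that $\hat L_i\in\mathcal K_i$ on $[0,t_*)$. With $c$ and $E$ as in Theorem~\ref{thm:main}, let $E_a=E+c\gamma\sum_iD_i$. There is $\nu>0$, independent of the solution, such that
\[
E_a(t)\le e^{-\nu t}E_a(0)+\frac{c\varepsilon}{\nu}\big(1-e^{-\nu t}\big),\qquad 0\le t<t_* .
\]
If $\max\{E_a(0),c\varepsilon/\nu\}<\pi^2$, then $t_*=\infty$.
\item[(ii)] Suppose that $\ddot\theta^d$ is bounded. Choose $b$ so that each $L_i^0$ is interior to $\mathcal K_i$, and let $N_0<\pi$ and $W_0<\infty$. If $\lambda_{\min}(K_v)$ is large enough, then every such solution with $N(0)\le N_0$ and $W(0)\le W_0$ has $t_*=\infty$, satisfies Assumption~\ref{as:gain}, and keeps $\hat L_i$ in $\mathcal K_i$. By (i), its tracking and estimation errors are uniformly ultimately bounded.
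\end{enumerate}
\end{thm}

\begin{proof}
(i) The right side of~\eqref{eq:W} gains the term $-s^\top Y$, which Lemma~\ref{lem:D} cancels. Hence $U=W+\gamma\sum_iD_i$ satisfies
\begin{equation}\label{eq:U}
\dot U\le-z^\top K_az-\kappa|s|^2-\frac{\gamma\sigma}{2b}\sum_iD_i+\varepsilon .
\end{equation}
As in~\eqref{eq:E}, $E_a=N^2+cU$ obeys $\dot E_a\le-\nu E_a+c\varepsilon$. Integration gives the estimate, and continuation follows as in Theorem~\ref{thm:main}.

(ii) By Remark~\ref{rmk:semi}, we may take $\kappa\ge1$ as large as we wish. Fix $N_1\in(N_0,\pi)$. Work on the maximal interval on which $N<N_1$ and each $\hat L_i$ is interior to $\mathcal K_i$. All constants below are independent of $K_v$, $t$ and the solution.

By~\eqref{eq:U}, $U$ is bounded. Hence $\dot\theta$, $V^r$ and $\dot V^r$ are bounded, and $S_i=O(|s|)$. Integrating~\eqref{eq:U} over any subinterval of length at most one gives $\int|s|^2=O(1/\kappa)$, and so $\int|s|=O(\kappa^{-1/2})$. From~\eqref{eq:N} and~\eqref{eq:law},
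\begin{align}
N(t)^2&\le N_0^2+2\pi\bar\rho\int_0^te^{-g(t-t')}|s|\,dt',\notag\\
\hat L_i(t)&=L_i^0+\gamma^{-1}\int_0^te^{-\sigma(t-t')}\hat L_iS_i\hat L_i\,dt'.\label{eq:voc}
\end{align}
Summing over unit intervals shows that both integrals are $O(\kappa^{-1/2})$. For large $\kappa$, the solution thus stays in a compact subset of the region that defines the interval. The interval is therefore $[0,\infty)$.
\end{proof}

\begin{rmk}
Theorems~1 and~3 of~\cite{source} are phrased as virtual stability of each module, meaning dissipation up to two port powers and a nonnegative constant. These statements were not needed above, but the same computations give them. Put $\tilde F_i=F_i^r-F_i$. Subtract~\eqref{eq:F} from the adaptive form of~\eqref{eq:Fr}, and multiply the two resulting equations by $s_i^\top$ and $z_i$. Under the hypotheses of (i),
\begin{align*}
\ddt\big(\tfrac12s_i^\top M_is_i+\gamma D_i\big)&\le-\kappa|s_i|^2-\tfrac{\gamma\sigma}{2b}D_i+\varepsilon_i+\tilde F_i^\top s_i-\tilde F_{i+1}^\top X_{i+1}s_i,\\
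\ddt\big(\tfrac12I_{mi}z_i^2\big)&=-k_{ai}z_i^2+\tilde F_i^\top X_is_{i-1}-\tilde F_i^\top s_i .
\end{align*}
In the nominal case, omit $D_i$ and $\varepsilon_i$. On compact subsets of the domain of the logarithm, \eqref{eq:kin} gives $\dot\eta_i=-(I+O(|\eta_i|))(\Gamma_i\eta_i+s_i)$. Hence $\ddt|\eta_i|^2\le-g|\eta_i|^2+c'|s_i|^2+c''$ for some constants, with $c''=0$ near $\eta_i=0$. Adding a small multiple of this to the first line gives virtual stability on such subsets.
\end{rmk}

\section{Results Without Kinematic Consistency}\label{sec:res}

In~\cite{humaloja} the required twists are generated from required joint velocities, so consistency is automatic. In~\eqref{eq:Vr} they are chosen link by link. Assumption~\ref{as:con} then consists of six equations per joint, and the definition of $\dot\theta_i^r$ enforces only one of them. The assumption holds at zero pose error, but elsewhere it is a real restriction. We now study the same controller without it.

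\subsection{A Counterexample}

Take $n=1$, $\xi=(0,0,1,0,0,0)^\top$, $\theta^d=0$, $I_m=k_a=1$, $K_v=I_6$, and
\[
M=\diag\left(3,\begin{bmatrix}3&-1\\-1&3\end{bmatrix},I_3\right),\qquad
\Gamma=\diag\left(1,\begin{bmatrix}37&6\\6&1\end{bmatrix},I_3\right).
\]
Both matrices are positive definite, and the principal moments $2,3,4$ are physically admissible. Here $\eta=\xi\theta$, $s=-\xi\dot\theta-\Gamma\xi\theta$ and $z=-\dot\theta-\theta$. Moreover,
\[
\xi^\top M\xi=3,\qquad \xi^\top M\Gamma\xi=-3,\qquad \xi^\top\Gamma\xi=1,\qquad \ad_V\xi=0 .
\]
Equation~\eqref{eq:dyn} becomes exactly $4\ddot\theta+2\theta=0$, so small nonzero solutions oscillate forever.

If the amplitude is small enough, these solutions satisfy Assumption~\ref{as:gain} for all time. They also satisfy the gain inequalities in the proof of \cite[Theorem~1]{source}: in the notation used there, $\mu$ is a positive scalar, and one may take $\epsilon=1$ and $K_z=\mu\Gamma-\delta I$ with small $\delta>0$. Thus consistency cannot be deleted from Theorem~\ref{thm:main} or from \cite[Theorem~2]{source}.

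\subsection{Local Stability for Large Gain}

A larger velocity gain restores stability. The proof is a composite Lyapunov argument of the kind used for singular perturbations~\cite{khalil}. Its fast variable is the projection of $s$ onto the twists that the joints can produce.

\begin{thm}\label{thm:free}
Let $\ddot\theta^d$ be bounded. Let $K_v=kK$, where $K\succ0$ is fixed and $K\Gamma_i+\Gamma_i^\top K\succ0$ for all $i$; the choice $K=I_6$ is always allowed. For all sufficiently large $k$, the following hold without Assumption~\ref{as:con}.
\begin{enumerate}
\item[(i)] The nominal closed loop is locally exponentially stable.
\item[(ii)] Solutions of the adaptive closed loop with sufficiently small $|x(0)|$ exist for all time. Their estimates stay in a compact subset of $\mathscr P(4)$, and $\limsup_{t\to\infty}|x(t)|=O(k^{-1/2})$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $q=\theta-\theta^d$, with entries in $(-\pi,\pi]$. The triangle inequality for rotation angles gives $|q_i|\le\alpha_{i-1}+\alpha_i$, where $\alpha_0=0$. So $q$ is small when $x$ is. Put
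\[
G=J^\top KJ\succ0,\qquad y=G^{-1}J^\top Ks,\qquad \zeta=(q,y).
\]
We work near $\zeta=0$, with constants independent of $t$ and $k$.

Call a smooth function of $(\theta^d,\dot\theta^d,q)$ a \emph{remainder} if it vanishes at $q=0$. At $q=0$ we have $V^r=J\dot\theta^d$ and $\dot\theta^r=\dot\theta^d$. Hence $s+J\dot q$, $z+\dot q$ and $y+\dot q$ are remainders, and so are $s-Jy$ and $z-y$. It follows that $\dot q=O(|\zeta|)$, and that every remainder and its time derivative are $O(|\zeta|)$. Thus $s$, $z$, $\dot s-J\dot y$ and $\dot z-\dot y$ are all $O(|\zeta|)$. Since $J^\top K_vs=kGy$ exactly, \eqref{eq:dyn} becomes
\begin{equation}\label{eq:fast}
H\dot y+kGy=O(|\zeta|).
\end{equation}

Next, $\eta=Jq+O(|q|^2)$, so $|x|$ is comparable to $|\zeta|$ and $\eta^\top Ks=q^\top Gy+O(|\zeta|^3)$. By~\eqref{eq:kin}, $\dot\eta=-\Gamma\eta-s+O(|\zeta|^2)$. The function $P=\frac12\eta^\top K\eta+\frac12y^\top Hy$ is comparable to $|\zeta|^2$. As $\dot H$ is bounded, there are $c_1,c_2>0$ with
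\[
\dot P\le-c_1|q|^2-kc_1|y|^2+c_2|\zeta||y|+c_2|\zeta|^3 .
\]
Use $c_2|\zeta||y|\le\frac14c_1|\zeta|^2+c_2^2|y|^2/c_1$. For $|\zeta|\le c_1/(4c_2)$ and large $k$, this gives
\begin{equation}\label{eq:P}
\dot P\le-\tfrac12c_1|\zeta|^2-\tfrac12kc_1|y|^2 ,
\end{equation}
which proves (i).

(ii) Choose $b$ so that each $L_i^0$ is interior to $\mathcal K_i$. While $\zeta$ is small and $\hat L_i\in\mathcal K_i$, the extra term $J^\top Y$ in~\eqref{eq:fast} is bounded. It adds $O(|y|)\le\frac12kc_1|y|^2+O(1/k)$ to the right side of~\eqref{eq:P}. Therefore, for some $\nu>0$,
\[
|\zeta(t)|=O\big(e^{-\nu t}|\zeta(0)|+k^{-1/2}\big).
\]
Since $S_i=O(|\zeta|)$, formula~\eqref{eq:voc} gives $\hat L_i-L_i^0=O(|\zeta(0)|+k^{-1/2})$. For small $|\zeta(0)|$ and large $k$, neither $\zeta$ nor $\hat L_i$ can reach the boundary of the region considered. The bounds thus hold for all time.
\end{proof}

\section{Conclusion}\label{sec:con}

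Under the consistency and gain hypotheses of~\cite{source}, exponential stability of the modular geometric controller follows from two inequalities: \eqref{eq:N} for the link rotation angles and \eqref{eq:W} for the kinetic energy of the velocity mismatch. One further inequality gives the adaptive bound while the estimates remain in a compact set. If consistency is dropped, the original gain condition is insufficient. A sufficiently large scalar velocity gain then still gives local stability along desired motions with bounded velocity and acceleration. We have not determined the region of attraction in that case.

\begin{thebibliography}{99}

\bibitem{slotine}
J.-J. E. Slotine, W. Li, On the adaptive control of robot manipulators, International Journal of Robotics Research 6 (3) (1987) 49--59.

\bibitem{sadegh}
N. Sadegh, R. Horowitz, Stability and robustness analysis of a class of adaptive controllers for robotic manipulators, International Journal of Robotics Research 9 (3) (1990) 74--92.

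\bibitem{bullo}
F. Bullo, R. M. Murray, Proportional derivative (PD) control on the Euclidean group, Technical Report 95-010, California Institute of Technology, 1995.

\bibitem{prabhu}
V. Prabhu, A. Saxena, S. S. Sastry, Exponentially stable first order control on matrix Lie groups, arXiv:2004.00239 (2020).

\bibitem{teng}
S. Teng, W. Clark, A. Bloch, R. Vasudevan, M. Ghaffari, Lie algebraic cost function design for control on Lie groups, in: IEEE Conference on Decision and Control, 2022, pp. 1867--1874.

\bibitem{zhu}
W.-H. Zhu, Virtual Decomposition Control: Toward Hyper Degrees of Freedom Robots, Springer, 2010.

\bibitem{humaloja}
J.-P. Humaloja, J. Koivum\"aki, L. Paunonen, J. Mattila, Decentralized observer design for virtual decomposition control, IEEE Transactions on Automatic Control 67 (5) (2022) 2529--2536.

\bibitem{yaqubi}
S. Yaqubi, J. Mattila, Modular Lie algebraic PDE control of multibody flexible manipulators, arXiv:2605.06709 (2026).

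\bibitem{source}
M. Hejrati, A. H. Barjini, G. Alcan, J. Mattila, Adaptive modular geometric control of robotic manipulators, arXiv:2603.03965 (2026).

\bibitem{lee}
T. Lee, J. Kwon, F. C. Park, A natural adaptive control law for robot manipulators, in: IEEE/RSJ International Conference on Intelligent Robots and Systems, 2018, pp. 1--9.

\bibitem{ioannou}
P. A. Ioannou, P. V. Kokotovi\'c, Instability analysis and improvement of robustness of adaptive control, Automatica 20 (5) (1984) 583--594.

\bibitem{park}
F. C. Park, J. E. Bobrow, S. R. Ploen, A Lie group formulation of robot dynamics, International Journal of Robotics Research 14 (6) (1995) 609--618.

\bibitem{coogan}
S. Coogan, A contractive approach to separable Lyapunov functions for monotone systems, arXiv:1704.04218 (2017).

\bibitem{khalil}
H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

\end{thebibliography}

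\end{document}
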